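# WHEN RE-SOLVES TELL PRIORS APART: OPTIMAL ATTRIBUTION OF LEARNED REGULARIZERS IN EVERY DIMENSION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A reconstruction method can be audited through its *re-solves*, the images that it returns for repeated noisy measurements of one scene. Recent work shows that their covariance determines the curvature of a variational regularizer, in the limit of small noise and infinitely many re-solves. We determine how many re-solves are needed to tell which regularizer is in use. The obstacle is that the scene is unknown and has as many parameters as a re-solve has degrees of freedom. We consider Gaussian noise and variational solvers, convex or not, whose predicted measurement depends invertibly on the data. We prove that one closed-form score attains, at every scene, the optimal number of re-solves up to universal constants, and the Chernoff exponent of an oracle that knows the competing scenes. The bounds hold at finite noise, and their constants do not depend on the dimension, the operator or the regularizers. Not knowing the scene costs at most $3+2\log N$ of $N$ re-solves, and a cost of $\frac12\log N$ can be unavoidable. For convex regularizers, two re-solves already give an error that is exponentially small in the squared distance between the responses.

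## 1 INTRODUCTION

Modern imaging systems complete their measurements with a learned regularizer, and different regularizers often return images of the same quality. An auditor who wants to know which of $K$ candidates a system runs faces the problem of *attribution*. With the raw measurement at hand, the auditor can simply run each candidate on it. The problem becomes statistical when only the reconstructions are available, for example those of a few repeated scans of one object.

Anonymous (2027) study this setting; see also Eliasof et al. (2026). They prove that the first-order covariance of the re-solves identifies the curvature of the regularizer on a subspace, and they build a fingerprint from its band energies. Their identification theorem concerns the exact covariance, and the accuracy of attribution is measured experimentally. This leaves the following question open:

*How many re-solves of an unknown scene are necessary and sufficient to distinguish two priors, and which rule attains this number?*

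If each candidate came with a known scene, the answer would be the likelihood-ratio test of Chernoff (1952). In imaging, however, the unknown scene has $r$ parameters, with $r$ in the tens of thousands, and there are only a few re-solves. Maximum likelihood can then prefer the wrong prior with probability close to one. Standard guarantees for composite tests, based on covering or estimating the unknown parameter, lose a term proportional to $r$ in the exponent. Invariance removes the scene when the regularizers are quadratic, but learned regularizers have no such symmetry.

**Our approach.** We never estimate the scene. Each candidate implies a measurement for each re-solve, and we predict only the *difference* between the measurements implied by two candidates. We predict it sequentially and average over all orderings of the re-solves, after which the scene cancels exactly. What remains is a closed-form score and a penalty proportional to $\log N$. The variational form of the solvers gives an inequality that absorbs this penalty.

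**Main contributions.**

- We prove finite-sample error bounds for the score with universal constants. They yield a certified attribution rule that is optimal at every scene, up to constants (Theorem 1 and Corollary 2).
- We prove that an unknown scene costs $\Theta(\log N)$ of $N$ re-solves in the worst case, in any dimension (Theorem 3).
- We prove that a convex prior cannot imitate the re-solves of another without reproducing its response (Theorem 4). We also show that, without invertibility, polynomially many re-solves can be needed (Proposition 6).

## 2 RELATED WORK

**Response of variational solvers.** Fessler (1996) derives the first-order covariance of a known solver, and Anonymous (2027) invert this formula. That proximal maps are gradients of convex functions is due to Moreau (1965); for nonconvex penalties, see Gribonval & Nikolova (2020). We use this structure globally, without linearizing the solver.

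**Incidental parameters.** Neyman & Scott (1948) showed that maximum likelihood can fail when unknown means are as numerous as the observations. The form of our score is classical. For linear solvers it is the restricted likelihood of Patterson & Thompson (1971), and its weighted Jacobian appears in the Bayesian analysis of scalar transformations by Box & Cox (1964). Our contribution is its finite-sample validity and optimality for nonlinear maps in arbitrary dimension.

**Composite tests.** General constructions use coverings (Le Cam, 1973; Birgé, 1983) or predictive likelihoods (Dawid, 1984; Wasserman et al., 2020). Sharp results are known for group-invariant models (Pérez-Ortiz et al., 2024) and for Gaussian location families with different covariances (Hao & Grünwald, 2024), which correspond here to quadratic priors. We borrow sequential prediction from this literature and averaging over permutations from Hoeffding (1963). Our hypotheses need be neither convex sets of laws nor orbits of a common group.

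**Transport inequalities.** Kolesnikov (2004; 2010, Eq. 16) bounds the distance between two optimal maps onto a Gaussian by a relative entropy, extending Talagrand (1996). Our Lemma 8 is a Rényi version of that inequality, proved by the determinant argument of McCann (1997). These inequalities compare two fixed laws, while attribution compares two $r$-dimensional families.

## 3 THE RESTRICTED SCORE

We first state the testing problem, then define the score, and finally compare it with maximum likelihood.

### 3.1 Re-solves of an Unknown Scene Form a Composite Hypothesis

**Notations.** The forward operator $A\in\mathbb R^{r\times n}$ is known and has full row rank. This loses no generality, because a least-squares fit ignores the part of a measurement orthogonal to the range of the operator. Candidate $k\in\{1,\dots,K\}$ has a regularizer $R_k:\mathbb R^n\to\mathbb R$, which includes its regularization parameter, and a measurable solver

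$$\hat x_k(b)\in\arg\min_x\ \tfrac12\|Ax-b\|^2+R_k(x),\qquad F_k(b):=A\hat x_k(b).\tag{1}$$

We call $F_k(b)$ the *predicted measurement*. The auditor observes a *cloud* of $N$ re-solves

$$x_i=\hat x_k(b+\sigma_k\xi_i),\qquad \xi_1,\dots,\xi_N\ \text{i.i.d. }\mathcal N(0,I_r).\tag{2}$$

The *scene* $b\in\mathbb R^r$ and the $\xi_i$ are not observed. The noise level $\sigma_k>0$ is part of the candidate and need not be small. We write $P_{k,b}$ for the law of one re-solve.

**Separation.** For $0<t<1$, let

$$D_t(P,Q)=-\log\int (dP)^{1-t}(dQ)^t.\tag{3}$$

This quantity is nonnegative, concave in $t$ and additive over products. The *separation* and the *Chernoff separation* of candidate $k$ from candidate $l$ at the scene $b$ are

$$d_{kl}(b)=\inf_{b'}D_{1/2}(P_{k,b},P_{l,b'}),\qquad c_{kl}(b)=\inf_{b'}\sup_{t}D_t(P_{k,b},P_{l,b'}).\tag{4}$$

By the theorem of Chernoff (1952), the smallest average error in deciding between two known laws $P,Q$ from $N$ samples is $\exp(-N\sup_tD_t(P,Q)+o(N))$. Hence $c_{kl}(b)$ is the exponent of an oracle that is told both $b$ and the most confusable rival scene.

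### 3.2 Each Candidate Prior Implies a Measurement

**Assumption A1 (Invertibility).** *Each $F_k$ is a bijection of $\mathbb R^r$, and $F_k$ and $F_k^{-1}$ are locally Lipschitz.*

The operator may have a null space, and no Lipschitz constant enters our bounds. By Lemma 7, the assumption holds for every convex regularizer with a Lipschitz gradient, such as the convex ridge regularizers of Goujon et al. (2023). It also holds for nonconvex regularizers that satisfy the local regularity assumption of Anonymous (2027) at every measurement.

Let $g_k=F_k^{-1}/\sigma_k$. If candidate $k$ produced $x_i$, then $y_i=g_k(Ax_i)$ is the measurement that it received, in units of the noise. With $\bar y$ the mean of the $y_i$, the *restricted score* is

$$L_k=\frac12\sum_{i=1}^N\|y_i-\bar y\|^2-\frac{N-1}{N}\sum_{i=1}^N\log\det\nabla g_k(Ax_i).\tag{5}$$

We set $L_k=+\infty$ if some $x_i$ is not a possible output of $\hat x_k$. Scores of independent clouds are added, and smaller scores are preferred. If the check on possible outputs is omitted, all results hold with $P_{k,b}$ replaced by the law of $Ax_i$, because $F_k$ is itself a solver of the form (1) for denoising.

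**Computation.** The score needs no reference images. In the twice differentiable case of Lemma 7, at a possible output $x$,

$$\sigma_kg_k(Ax)=Ax+(AA^\top)^{-1}A\nabla R_k(x),\qquad \sigma_k\nabla g_k(Ax)=\big[A(A^\top A+\nabla^2R_k(x))^{-1}A^\top\big]^{-1}.\tag{6}$$

### 3.3 The Weight of the Jacobian Is Essential

Maximizing the likelihood over the scene gives (5) with weight $1$ in place of $(N-1)/N$. This small change can reverse the decision.

**Example 1** (Two ridge priors; cf. Neyman & Scott, 1948). Take $A=I_r$, unit noise, $\hat x_1(b)=b/2$ and $\hat x_2(b)=b/(2+2\epsilon)$, with $0<\epsilon\le1/N$. The separation is of order $r\epsilon^2$. Under candidate 1, maximum likelihood chooses candidate 2 when
$$(\epsilon+\epsilon^2/2)\,\chi^2_{r(N-1)}<rN\log(1+\epsilon).$$
The probability of this event tends to one as $r\to\infty$.

Moreover, no rule works with $N=1$. One re-solve has the same law under candidate 1 with $b=0$ as under candidate 2 with $b\sim\mathcal N(0,(2\epsilon+\epsilon^2)I_r)$.

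## 4 THE RESTRICTED SCORE ATTRIBUTES OPTIMALLY IN EVERY DIMENSION

We now show that the difficulty of Example 1 ends at $N=2$. Define the *effective number of re-solves*

$$N_*=\max\{N/11,\ N-3-2\log N\}.$$

**Theorem 1 (Dimension-free attribution).** *Under Assumption A1, let candidate $k$ produce $M\ge1$ independent clouds of $N\ge2$ re-solves, at arbitrary scenes $b_1,\dots,b_M$. For every other candidate $l$ and every $a\ge0$,*

$$\mathbb E\,e^{-(L_l-L_k)/2}\le1,\tag{7}$$

$$\Pr(L_l-L_k\le a)\le\exp\Big(\frac a2-N_*\sum_{j=1}^Md_{kl}(b_j)\Big).\tag{8}$$

*For a single cloud of $N\ge8$ re-solves at a scene $b$,*

$$\Pr(L_l\le L_k)\le\sqrt N\,\exp\big(-N(1-N^{-1/3})^3\,c_{kl}(b)\big).\tag{9}$$

By (9), the score attains the exponent of the oracle, with correction terms that are the same for all dimensions, operators, noise levels and regularizers. Inequalities (7) and (8) turn the margin between scores into a certificate. Call a rule, which may abstain, *$\delta$-reliable* if it reports a wrong candidate with probability at most $\delta$ for every candidate and scene.

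**Corollary 2 (The optimal number of re-solves).** *Under Assumption A1, let $0<\delta<1/4$ and $d=\min_{l\ne k}d_{kl}(b)$. Consider the rule that reports a candidate when its score is below all others by more than $2\log(K/\delta)$, and abstains otherwise.*

1. *This rule is $\delta$-reliable for every $N\ge2$.*
2. *Under $(k,b)$, it reports $k$ with probability at least $1-\delta$ once $N\ge\max\{2,\ 22\log(K/\delta)/d\}$.*
3. *Every $\delta$-reliable rule that reports $k$ with probability at least $1-\delta$ under $(k,b)$ needs $N\ge\log(1/(4\delta))/(2d)$.*

For $\delta\le1/(4K)$, the number of re-solves needed at each scene is therefore $\Theta(1+\log(1/\delta)/d)$, with universal constants, and one rule attains it at all scenes.

**The cost of an unknown scene.** To measure this cost more finely, take $K=2$ and $M$ clouds of $N$ re-solves. Let $\mathcal E_{N,M}$ be the infimum, over rules that do not abstain, of the largest error probability over candidates and scenes. Put

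$$C_*=\sup_t\inf_{b,b'}D_t(P_{1,b},P_{2,b'}).$$

An oracle that is told the two competing scenes of each cloud has error at most $e^{-MNC_*}$, by the Chernoff bound.

**Theorem 3 (An unknown scene costs logarithmically many re-solves).** *Under Assumption A1, let $N\ge2$ and $C_*<\infty$. Then*

$$e^{-MNC_*-o(M)}\le\mathcal E_{N,M}\le e^{-M(N-3-2\log N)C_*},\tag{10}$$

*where $o(M)$ refers to $M\to\infty$. For every $N\ge2$, there are two smooth, strongly convex regularizers for denoising in $\mathbb R^2$ with $0<C_*<\infty$ and*

$$\mathcal E_{N,M}\ge e^{-M(N-\frac12\log N)C_*-o(M)}.\tag{11}$$

For quadratic priors, subtracting the mean of the cloud removes the scene at the cost of one re-solve. The logarithm is thus an effect of nonlinearity. We prove these three results in Sections A.2 to A.5.

## 5 CONSEQUENCES AND LIMITS

We address three further questions. **(Q1)** Can priors with different responses have a small separation? **(Q2)** What does an unknown noise level cost? **(Q3)** Can Assumption A1 be removed?

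### 5.1 A Convex Prior Cannot Hide Its Response (Q1)

Two general maps can be far apart and still send Gaussian noise to the same law. For convex regularizers, this is ruled out quantitatively.

**Theorem 4 (Separation dominates the response distance).** *Let $R_1,R_2$ be convex, satisfy Assumption A1 and share the noise level $\sigma$. For all $b,b'$ and $\xi\sim\mathcal N(0,I_r)$,*

$$D_{1/2}(P_{1,b},P_{2,b'})\ge\frac1{10\sigma^2}\,\mathbb E\|F_1(b+\sigma\xi)-F_2(b'+\sigma\xi)\|^2.\tag{12}$$

The norm sums over all $r$ coordinates, so dimension helps the auditor. Suppose that $r=256^2$ and that, for every $b'$, the two predicted measurements differ by at least $0.1\sigma$ per coordinate in root mean square. By (8), two re-solves are then misattributed with probability below $10^{-5}$.

The candidates can also be exponentially many, such as all weight settings of a quantized convex network. Let $\hat k$ minimize the total score of $M$ clouds. A union bound in (8), followed by (12), gives with probability at least $1-\delta$

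$$\frac1M\sum_{j=1}^M\inf_{b'}\mathbb E_\xi\|F_k(b_j+\sigma\xi)-F_{\hat k}(b'+\sigma\xi)\|^2\le\frac{110\,\sigma^2\log(K/\delta)}{MN}.\tag{13}$$

The $Mr$ unknown scene parameters contribute no term to the right side.

### 5.2 An Unknown Noise Level Adds a Logarithmic Term (Q2)

**Corollary 5.** *Under Assumption A1, let $N\ge2$, let the noise level be known only to lie in $[\sigma_-,\sigma_+]$, and minimize (5) over both the regularizer and this interval. Let $d$ be the infimum of $D_{1/2}$ between the true law of a re-solve and the laws of the other regularizers, over all scenes and admissible noise levels. A wrong regularizer is chosen with probability at most*
$$2K\big(2+\sqrt{rN}\log(\sigma_+/\sigma_-)\big)\,e^{-N_*d}.$$

### 5.3 Invertibility Cannot Be Dropped (Q3)

**Proposition 6 (Thresholding can require polynomially many re-solves).** *Take $A=I_r$, unit noise, $\tau^2=1.8\log r$ and*
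$$R_1(x)=\tau\|x\|_1,\qquad R_2(x)=\sqrt2\,\tau\|x\|_1+\tfrac{\sqrt2-1}2\|x\|^2.$$
*Then $d_{12}(0)\ge r^{1/10-o(1)}$. Nevertheless, under candidate 1 at the scene $0$, every $\delta$-reliable rule reports candidate 1 with probability at most $\delta+8N^2r^{-1/5}$.*

Here the oracle needs one re-solve, while the auditor needs at least of order $r^{1/10}$. Theorem 1 therefore does not follow from Gaussian noise, convexity and separation alone.

## 6 CONCLUSION

For invertible variational solvers, an unknown scene changes the number of re-solves needed for attribution by at most a constant factor, and it changes the optimal error exponent by the equivalent of $O(\log N)$ re-solves. The results assume a known operator, Gaussian noise, exact minimizers and the ability to evaluate the score of each candidate. They do not cover general unrolled networks, and we have not tested the score experimentally. The best coefficient of $\log N$ in Theorem 3 lies between $\frac12$ and $2$ and remains open.

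## APPENDIX OUTLINE

| Main-text item | Where it is proved |
|---|---|
| Sufficient conditions for Assumption A1 | Section A.1 |
| Theorem 1 and Corollary 2 | Sections A.2 to A.4 |
| Theorem 3 | Section A.5 |
| Theorem 4 | Section A.6 |
| Corollary 5 and Proposition 6 | Section A.7 |

## A PROOFS AND SUPPORTING RESULTS

**Notation.** We write $\gamma$ for the standard Gaussian density, or measure, in any dimension. We use the conventions $e^{-\infty}=0$ and $0\cdot\infty=0$.

### A.1 The Implied Measurement Is a Convex Gradient

**Lemma 7.** *Under Assumption A1, $g_k$ is the gradient of a strictly convex function, and $\nabla g_k$ is symmetric positive definite almost everywhere. A solver (1) satisfies Assumption A1 in each of these cases:*

1. *$R_k$ is convex with a Lipschitz gradient.*
2. *The solver is continuous and, for every $b$, $R_k$ is $C^2$ near $\hat x_k(b)$ with $G=A^\top A+\nabla^2R_k(\hat x_k(b))\succ0$.*

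*Proof.* We drop the index $k$. The function
$$\psi(b)=\max_x\{\langle b,Ax\rangle-\tfrac12\|Ax\|^2-R(x)\}$$
is finite and convex, with subgradient $F(b)$ at $b$. If $F$ is continuous, then $F=\nabla\psi$.

In that case $F$ is also onto. Indeed, fix $z$ and choose images $x$ with $Ax=z\pm e_i$, for the coordinate vectors $e_i$. They give $\psi(b)-\langle b,z\rangle\ge\|b\|_\infty-\mathrm{const}$. The left side thus has a minimizer, at which $F(b)=z$.

Under Assumption A1, the convex conjugate satisfies $\partial\psi^*(z)=\{F^{-1}(z)\}$, so $F^{-1}=\nabla\psi^*$. A convex function with an injective gradient is strictly convex. The derivative of $F^{-1}$ exists and is symmetric positive semidefinite almost everywhere. It is nonsingular because $F$ is locally Lipschitz.

For the two cases, we use the optimality condition $A^\top(b-F(b))=\nabla R(\hat x(b))$. In case 1, take two measurements, and let $\Delta z$ and $\Delta p$ be the increments of $F(b)$ and of $b-F(b)$. An $L$-Lipschitz gradient of a convex function satisfies $\langle\Delta\nabla R,\Delta x\rangle\ge\|\Delta\nabla R\|^2/L$ (Baillon & Haddad, 1977). Hence
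$$\langle\Delta p,\Delta z\rangle\ge\|A^\top\Delta p\|^2/L\ge c\|\Delta p\|^2$$
for some $c>0$. This gives $\|\Delta z\|\le\|\Delta b\|\le(1+1/c)\|\Delta z\|$.

In case 2, the implicit function theorem shows that $F$ is $C^1$ with $\nabla F=AG^{-1}A^\top\succ0$. So $F$ is strictly monotone and has a $C^1$ inverse. In both cases $F$ is continuous, hence onto. The same formulas give (6). □

### A.2 An Inequality for One Re-solve

In Sections A.2 to A.4, the true candidate is $1$, its scene is $b$, and the rival is $2$, unless stated otherwise.

A re-solve $x$ of candidate $k$ is determined by $z=Ax$ through $x=s_k(z)$, where $s_k=\hat x_k\circ F_k^{-1}$. The density of $z$ is
$$p_{k,b}(z)=\gamma(g_k(z)-b/\sigma_k)\det\nabla g_k(z).$$
Let $E=\{z:s_1(z)=s_2(z)\}$. Since $As_k(z)=z$, the outputs common to both solvers are exactly $s_1(E)$. Therefore
$$e^{-D_t(P_{1,b},P_{2,b'})}=\int_Ep_{1,b}^{1-t}\,p_{2,b'}^t\,dz.$$

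Define the following functions of $z$:
$$\xi=g_1-b/\sigma_1,\qquad v=g_2-g_1,\qquad q=\log\det\nabla g_1-\log\det\nabla g_2\ \text{ on }E,$$
and $q=+\infty$ outside $E$. For $c\in\mathbb R^r$, put $u=v-c$ and $b_c=\sigma_2(b/\sigma_1+c)$, so that $g_2-b_c/\sigma_2=\xi+u$. The log-likelihood ratio of $P_{1,b}$ to $P_{2,b_c}$ is then

$$\ell_c=\langle\xi,u\rangle+\tfrac12\|u\|^2+q.\tag{14}$$

**Lemma 8** (cf. Kolesnikov, 2004; McCann, 1997)**.** *For every $c\in\mathbb R^r$, $0<t<1$ and $0\le\theta\le1$,*

$$\mathbb E\exp\Big(-t\ell_c+\theta\,\frac{t(1-t)}2\|u\|^2\Big)\le\exp\big(-(1-\theta)D_t(P_{1,b},P_{2,b_c})\big).\tag{15}$$

*Proof.* For $\theta=0$, this is an equality by the definition of $D_t$. For $\theta=1$, let $w=\xi+tu$, which equals $(1-t)g_1+tg_2$ up to a constant. We have
$$(1-t)\|\xi\|^2+t\|\xi+u\|^2=\|w\|^2+t(1-t)\|u\|^2.$$
By Lemma 7 and the concavity of $\log\det$ on positive definite matrices,
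$$(\det\nabla g_1)^{1-t}(\det\nabla g_2)^t\le\det\nabla w.$$
Together these give, almost everywhere,

$$p_{1,b}^{1-t}\,p_{2,b_c}^t\le e^{-t(1-t)\|u\|^2/2}\,\gamma(w)\det\nabla w.\tag{16}$$

The map $w$ is locally Lipschitz and strictly monotone, hence injective. By the area formula, $\int\gamma(w)\det\nabla w\,dz\le1$, which proves the case $\theta=1$. Hölder's inequality between the two cases gives the rest. □

### A.3 Averaging over Orderings Removes the Scene

Let $\xi_i,v_i,q_i$ be the values of $\xi,v,q$ at $z_i=Ax_i$, and put
$$\Lambda=L_2-L_1,\qquad V=\frac1{N-1}\sum_i\|v_i-\bar v\|^2.$$
Neither statistic involves $b$. For $1\le m<i\le N$, we predict $v_i$ from the first $m$ re-solves:
$$c_m=\frac1m\sum_{j\le m}v_j,\qquad u_{m,i}=v_i-c_m,\qquad \ell_{m,i}=\ell_{c_m}(z_i).$$
Let $\operatorname{Av}$ denote the average over all $N!$ relabelings of the re-solves.

**Lemma 9.** *For $1\le m<i\le N$,*

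$$\operatorname{Av}\|u_{m,i}\|^2=\Big(1+\frac1m\Big)V,\qquad \operatorname{Av}\ell_{m,i}=\frac{\Lambda}{N-1}+\frac V{2m}.\tag{17}$$

*Proof.* Let $S=\frac1{N-1}\sum_j\langle\xi_j-\bar\xi,v_j-\bar v\rangle$. Since centered vectors sum to zero,
$$\operatorname{Av}\langle\xi_j-\bar\xi,v_{j'}-\bar v\rangle=(\delta_{jj'}-1/N)S,\qquad \operatorname{Av}\langle v_j-\bar v,v_{j'}-\bar v\rangle=(\delta_{jj'}-1/N)V.$$
Write $u_{m,i}=\sum_j\alpha_jv_j$, where $\sum_j\alpha_j=0$, $\alpha_i=1$ and $\sum_j\alpha_j^2=1+1/m$. The first identity in (17) follows. Also $\operatorname{Av}u_{m,i}=0$, so $\operatorname{Av}\langle\xi_i,u_{m,i}\rangle=S$. By (14),
$$\operatorname{Av}\ell_{m,i}=S+\tfrac12(1+1/m)V+\bar q.$$
Expanding the squares in (5) gives $\Lambda=(N-1)(S+V/2+\bar q)$, which proves the second identity. If some $z_j\notin E$, both of its sides equal $+\infty$. □

The re-solves are exchangeable. For a function $W$ of the cloud and a convex function $\varphi\ge0$ that vanishes at $+\infty$, Jensen's inequality therefore gives

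$$\mathbb E\,\varphi(\operatorname{Av}W)\le\mathbb E\,\varphi(W).\tag{18}$$

### A.4 Proofs of Theorem 1 and Corollary 2

Define
$$h=\sum_{m=1}^{N-1}\frac1m,\qquad \nu=(N-1)\frac{N-1-h}{N-1+h},\qquad \Lambda_t=\Lambda+\Big(t-\frac12\Big)hV.$$
Then $\nu\ge0$ and $\nu\ge N-1-2h\ge N-3-2\log N$.

**Proposition 10.** *For $N\ge2$, $0<t<1$ and all scenes $b,b'$,*

$$\mathbb E_{1,b}\,e^{-t\Lambda_t}\le e^{-\nu\inf_{\beta}D_t(P_{1,b},P_{2,\beta})},\qquad \mathbb E_{2,b'}\,e^{(1-t)\Lambda_t}\le e^{-\nu\inf_{\beta}D_t(P_{1,\beta},P_{2,b'})}.\tag{19}$$

*Proof.* Set $\theta=2h/(N-1+h)\le1$, so that $\nu=(N-1)(1-\theta)$, and let
$$W=\sum_{m=1}^{N-1}\Big(t\,\ell_{m,m+1}-\theta\,\frac{t(1-t)}2\|u_{m,m+1}\|^2\Big).$$
Given the first $m$ re-solves, $c_m$ is fixed and the next re-solve has law $P_{1,b}$. Applying Lemma 8 conditionally, from the last term to the first, yields
$$\mathbb Ee^{-W}\le\exp\big(-\nu\inf_\beta D_t(P_{1,b},P_{2,\beta})\big).$$
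By Lemma 9,
$$\operatorname{Av}W=t\Big(\Lambda+\frac h2V\Big)-\theta\,\frac{t(1-t)}2(N-1+h)V=t\Lambda_t.$$
Now (18) proves the first bound. Exchanging the candidates and replacing $t$ by $1-t$ turns $\Lambda_t$ into $-\Lambda_t$, which proves the second. □

**Proof of (7) and (8).** Since $\Lambda_{1/2}=\Lambda$, one cloud satisfies $\mathbb Ee^{-\Lambda/2}\le e^{-\nu d_{12}(b)}$. Multiplying over independent clouds gives (7).

The ratio $h/(N-1)$ decreases with $N$, so $\nu/N$ increases, and $\nu/N=2/21>1/11$ at $N=3$. Hence $\nu\ge N_*$ for $N\ge3$, and Markov's inequality gives (8) in this range.

For $N=2$, write $\ell=\ell_{1,2}$ and $u=u_{1,2}$. By Lemma 9, $\Lambda=\operatorname{Av}(\ell-\|u\|^2/4)$. We factor
$$e^{-\frac3{10}(\ell-\|u\|^2/4)}=\big(e^{-\ell/2}\big)^{1/5}\big(e^{-\ell/4+\frac3{32}\|u\|^2}\big)^{4/5}.$$
Condition on the first re-solve and apply Hölder's inequality. Lemma 8 bounds the first factor with $(t,\theta)=(\frac12,0)$ and the second with $(t,\theta)=(\frac14,1)$. With (18), we obtain $\mathbb Ee^{-3\Lambda/10}\le e^{-d_{12}(b)/5}$. Multiplying over clouds and applying Markov's inequality gives (8), because $a\ge0$ and $N_*=2/11<1/5$.

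**Proof of (9).** Here we freeze the prediction. Let $m=\lfloor N^{2/3}\rfloor$ and $\alpha=(m+1)^{-1/2}$, so that $\alpha\le N^{-1/3}\le1/2$ and $1/\alpha\le\sqrt N$. Put
$$W=\sum_{i=m+1}^N\Big(\ell_{m,i}-\frac{\alpha^2}2\|u_{m,i}\|^2\Big).$$
By Lemma 9, $\operatorname{Av}W=\frac{N-m}{N-1}\Lambda$. By (18),
$$\Pr(\Lambda\le0)\le\mathbb E(1-\operatorname{Av}W)_+\le\mathbb E(1-W)_+.$$

Condition on the first $m$ re-solves, so that the summands of $W$ are independent, and abbreviate $D_t=D_t(P_{1,b},P_{2,b_{c_m}})$. For any $t\in[\alpha,1-\alpha]$, we have $(1-W)_+\le t^{-1}e^{-tW}$. Lemma 8 with $\theta=\alpha^2/(1-t)\le\alpha$ bounds the conditional expectation of $(1-W)_+$ by
$$\alpha^{-1}\exp\big(-(N-m)(1-\alpha)D_t\big).$$
Since $D_t$ is nonnegative and concave in $t$,
$$\max_{\alpha\le t\le1-\alpha}D_t\ge(1-\alpha)\sup_{0<t<1}D_t\ge(1-\alpha)\,c_{12}(b).$$
Finally, $(N-m)(1-\alpha)^2\ge N(1-N^{-1/3})^3$, which proves (9). □

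**Proof of Corollary 2.** Let $a=2\log(K/\delta)$. By (7), $\Pr(L_l<L_k-a)\le\delta/K$ for each $l\ne k$, which gives part 1. In part 2 we have $N_*d\ge a$, so (8) gives $\Pr(L_l\le L_k+a)\le\delta/K$ for each $l\ne k$.

For part 3, consider the event that the rule reports $k$. It has probability at least $1-\delta$ under $(k,b)$ and at most $\delta$ under any $(l,b')$ with $l\ne k$. The Cauchy–Schwarz inequality on this event and on its complement gives
$$e^{-ND_{1/2}(P_{k,b},P_{l,b'})}\le2\sqrt\delta.$$
Optimizing over $l$ and $b'$ proves the claim. □

### A.5 Proof of Theorem 3

**Upper bound.** Decide by the sign of the sum of $\Lambda_t$ over the clouds. By (19), both error probabilities are at most $\exp(-M\nu\inf_{b,b'}D_t(P_{1,b},P_{2,b'}))$. Optimizing over $t$ gives the right side of (10).

**Oracle lower bound.** Consider the pairs $(b,b')$ whose laws are not mutually singular. For each of them, $D_t$ extends to a continuous concave function on $[0,1]$. The minimax theorem of Fan (1953) applies to a function that is continuous and concave on this interval and affine in a second variable. It gives
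$$\inf_\mu\max_t\int D_t(P_{1,b},P_{2,b'})\,d\mu(b,b')=C_*,$$
where $\mu$ ranges over finitely supported probability measures on such pairs.

Choose a nearly optimal $\mu$ with rational weights, and a block of scene pairs with these frequencies. Repeating the block gives two simple hypotheses with i.i.d. blocks. Chernoff's theorem then yields the left side of (10).

**The example.** Fix $N$, take $A=I_2$ and unit noise, and let $\eta\in(0,1/4)$ be small. We make three choices in order.

- Let $f$ be smooth and 1-periodic with $|f|\le2$, equal to each of $\pm2$ on a subset of $[0,1]$ of measure at least $1/2-\eta$.
- For $Z\sim\mathcal N(0,1)$, choose $\omega$ so large that the fractional part of $\omega Z+a$ has a density in $[1-\eta,1+\eta]$ for every $a$. This is possible because its Fourier coefficients have moduli $e^{-2\pi^2\omega^2j^2}$.
- Choose $\epsilon>0$ with $\epsilon\|f'\|_\infty\le\eta$.

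Let $e=(0,1)^\top$, $w=(\omega,\epsilon)^\top$ and $B=ee^\top/\epsilon+I-ww^\top/\|w\|^2$. Then $B\succ0$, $Bw=e$ and $ee^\top\preceq\epsilon B$. Define
$$g_1(x)=\kappa Bx,\qquad g_2(x)=\kappa Bx+f(\kappa x_2)\,e.$$
These are gradients of smooth functions $\Phi_1,\Phi_2$ with bounded Hessians that dominate $\kappa(1-\eta)B$. For large $\kappa$, the regularizers $R_k=\Phi_k-\frac12\|\cdot\|^2$ are strongly convex, and their solvers are $g_k^{-1}$.

In the coordinate $y=\kappa Bx$, we have $\kappa x_2=\langle w,y\rangle$, and the two densities become
$$\gamma(y-b)\qquad\text{and}\qquad\gamma\big(y+f(\langle w,y\rangle)e-b'\big)\,\big(1+\epsilon f'(\langle w,y\rangle)\big).$$
Both are positive, so $C_*<\infty$.

**Known scenes.** Let $\beta=b_2'-b_2$. In the integral defining $D_{1/2}$, use
$$\sqrt{\gamma(y_1-b_1)\gamma(y_1-b_1')}\le\gamma\big(y_1-(b_1+b_1')/2\big).$$
Integrate first over $y_1$, using the choice of $\omega$, and then over $y_2$. This gives
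$$e^{-D_{1/2}(P_{1,b},P_{2,b'})}\le(1+\eta)^{3/2}\int_0^1e^{-(f(s)-\beta)^2/8}ds\le(1+\eta)^{3/2}\big(e^{-1/2-\beta^2/8}\cosh(\beta/2)+2\eta\big).$$
Because $\cosh(\beta/2)\le e^{\beta^2/8}$, we obtain $C_*\ge\frac12-o(1)$ as $\eta\to0$.

**Unknown scenes.** Under either candidate, draw the scene of each cloud independently as $(0,\beta)$ with $\beta\sim\mathcal N(0,\eta^{-1})$. Let $Q_1,Q_2$ be the resulting laws of a cloud.

Write $\mathbf y\in\mathbb R^N$ for the second coordinates of the re-solves and $\mathbf f$ for the values $f(\langle w,y_i\rangle)$. Let $\gamma_\Sigma$ be the centered Gaussian density with covariance $\Sigma=I_N+\eta^{-1}\mathbf 1\mathbf 1^\top$. The densities of $Q_1$ and $Q_2$ are
$$\gamma_\Sigma(\mathbf y)\prod_i\gamma(y_{i1})\qquad\text{and}\qquad\gamma_\Sigma(\mathbf y+\mathbf f)\prod_i\gamma(y_{i1})\big(1+\epsilon f'(\langle w,y_i\rangle)\big).$$
Integrate first over the $y_{i1}$ and then over $\mathbf y$, and use $t(1-t)\le1/4$. For all $t$,
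$$e^{-D_t(Q_1,Q_2)}\ge(1-\eta)^{2N}\int_{[0,1]^N}\exp\Big(-\frac18\mathbf f(s)^\top\Sigma^{-1}\mathbf f(s)\Big)ds,\qquad \mathbf f(s)=(f(s_i))_{i\le N}.$$

As $\eta\to0$, we have $\Sigma^{-1}\to I_N-\mathbf 1\mathbf 1^\top/N$. The right side thus tends to $e^{-N/2}\,\mathbb Ee^{T^2/(2N)}$, where $T$ is a sum of $N$ independent random signs. This expectation is the critical Curie–Weiss partition function. The usual Gaussian linearization and $\log\cosh x\ge x^2/2-x^4/12$ give
$$\mathbb Ee^{T^2/(2N)}=\mathbb E\cosh^N\!\big(Z/\sqrt N\big)\ge\int_{\mathbb R}\frac{e^{-x^4/(12N)}}{\sqrt{2\pi}}dx=\frac{2\Gamma(5/4)(12N)^{1/4}}{\sqrt{2\pi}}>1.3\,N^{1/4}.$$
For $\eta$ small enough, it follows that
$$\sup_tD_t(Q_1,Q_2)\le\frac N2-\frac14\log N-\log1.3\le\Big(N-\frac12\log N\Big)C_*.$$
The worst-case error is at least the average error under these random scenes. Chernoff's theorem for $Q_1,Q_2$ proves (11). □

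### A.6 Proof of Theorem 4

Let $f_1(w)=F_1(b+\sigma w)/\sigma$, $f_2(w)=F_2(b'+\sigma w)/\sigma$ and $\phi=\|f_1-f_2\|$.

For convex $R_k$, we have $A^\top(b-F_k(b))\in\partial R_k(\hat x_k(b))$. Monotonicity of the subdifferential gives $\langle\Delta b-\Delta F_k,\Delta F_k\rangle\ge0$ for increments. Hence $f_k$ and $2f_k-\mathrm{id}$ are 1-Lipschitz. Since $f_1-f_2$ is half the difference of the maps $2f_k-\mathrm{id}$, the function $\phi$ is also 1-Lipschitz.

Apply (16) with $t=1/2$ and $c=(b'-b)/\sigma$. At each $z$, we have $f_1(w-u/2)=z/\sigma=f_2(w+u/2)$, so $\phi(w)\le\|u\|$. The area formula yields
$$e^{-D_{1/2}(P_{1,b},P_{2,b'})}\le\int e^{-\phi^2/8}\,d\gamma.$$

Let $Q$ be the probability measure proportional to $e^{-\phi^2/8}\gamma$, and let $W_2$ be its quadratic Wasserstein distance to $\gamma$. The inequality of Talagrand (1996) states that $\mathrm{KL}(Q\|\gamma)\ge W_2^2/2$. Thus
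$$-\log\int e^{-\phi^2/8}d\gamma=\mathrm{KL}(Q\|\gamma)+\frac18\|\phi\|_{L^2(Q)}^2\ge\frac{\big(W_2+\|\phi\|_{L^2(Q)}\big)^2}{10}\ge\frac{\|\phi\|_{L^2(\gamma)}^2}{10}.$$
The first inequality also uses Cauchy–Schwarz. The second holds because $\phi$ is 1-Lipschitz. □

### A.7 Proofs of Corollary 5 and Proposition 6

**Unknown noise level.** As a function of $s=\log\sigma$, a finite score has the form $\frac12Ue^{-2s}+r(N-1)s+\mathrm{const}$. Moving an interior minimizer upward by $\Delta$ raises it by
$$\tfrac12r(N-1)\big(e^{-2\Delta}-1+2\Delta\big)\le rN\Delta^2.$$
Take a grid in $s$ that contains both endpoints, has spacing at most $(rN)^{-1/2}$, and has at most $2+\sqrt{rN}\log(\sigma_+/\sigma_-)$ points. If a wrong regularizer is chosen, its score at some grid point exceeds the score of the true regularizer at the true noise level by at most $1$. Apply (8) with $a=1$ to each regularizer and grid point, and sum. □

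**Thresholding: separation.** With $\mathrm{soft}_\tau$ denoting soft thresholding, the solvers of Proposition 6 are $\mathrm{soft}_\tau(b)$ and $\mathrm{soft}_\tau(b/\sqrt2)$. Both act coordinatewise. Let $p=\Pr(Z>\tau)=r^{-0.9-o(1)}$ for $Z\sim\mathcal N(0,1)$.

Consider a coordinate in which the rival scene is nonnegative; the other case is symmetric. A negative output has probability $p$ under candidate 1. Under candidate 2, its probability is at most $\Pr(Z>\sqrt2\tau)\le p/4$ for large $r$. Since $D_{1/2}(P,Q)\ge\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, this coordinate contributes at least $p/8$. Hence $d_{12}(0)\ge rp/8$.

**Thresholding: indistinguishability.** Draw the scene of candidate 2 from $\mathcal N(0,I_r)$. In one coordinate, the $N$ outputs of either candidate are $X_i=\mathrm{soft}_\tau(U_i)$ with jointly Gaussian standard variables $U_i$. Their correlation is $0$ for candidate 1 and $1/2$ for candidate 2. In both cases $\operatorname{Var}(\pm U_i\pm U_j)\le3$ for $i\ne j$, so
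$$\Pr(X_i\ne0,\ X_j\ne0)\le4e^{-2\tau^2/3}=4r^{-6/5}.$$

Let $\mathcal B\subset\mathbb R^N$ be an event that excludes $0$; every event or its complement does so. The sum $\sum_i\mathbf 1_{\mathcal B}(X_ie_i)$ has the same expectation under both candidates, because the marginals agree. It differs from $\mathbf 1_{\mathcal B}(X)$ by at most the number of ordered pairs $i\ne j$ with $X_iX_j\ne0$.

The total variation distance between the two laws is therefore at most $8N^2r^{-6/5}$ in one coordinate, and at most $8N^2r^{-1/5}$ over the $r$ independent coordinates. A $\delta$-reliable rule reports candidate 1 with probability at most $\delta$ under the random scene of candidate 2, and the claim follows. □
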